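# Speed limits for pinning connected undirected networks with a Markovian switching controller-node set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the fast switching criterion of Han, Lu, Li and Chen for pinning control can be relaxed. We consider $m$ nodes with identity inner coupling, linked at each time by a connected, undirected, unweighted graph with degrees at most $d$. At most $k<m$ nodes are pinned at a time. The coupling strength is $\kappa$, the feedback gain is $\kappa\epsilon$, and the mean switching rate is $\nu$. First, we prove that node instability $\alpha$ can be overcome almost surely only if
$$\alpha m\le 2\kappa dk+k(k+1)\,\nu\log(\epsilon+3).$$
So at a given switching rate the gain helps only logarithmically, although it helps the average system linearly. Second, we construct switching trees that attain the coefficient $k(k+1)$ as $\epsilon\to\infty$, when $d\ge3$ and $k(k+1)$ divides $m$. As an application, we determine the order of the least stabilizing switching rate on $D$-dimensional grids, for polynomial ranges of $k$ and $\epsilon$. There, mean square stability needs switching faster by a factor of order $k^{1/D}$ than almost sure stability.

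## 1. Introduction

Pinning control steers a network to a target trajectory by feedback at a few nodes. [2] showed that one controller suffices if the coupling is strong enough. When the coupling strength $\kappa$ is prescribed, many controllers may be needed. Call the largest node instability that a scheme can overcome its *margin*. The grounded Laplacian estimates in [3] and [4, Theorem 7] imply that $k$ fixed controllers, on an undirected network with $m$ nodes and degrees at most $d$, have margin at most $\kappa dk/(m-k)$, whatever the feedback gain $\kappa\epsilon$.

Moving controllers escape this bound. [5] cycled one controller through the nodes, [6] pinned mobile agents inside a control region, and [7] traded controllers for gain under fast switching. Han, Lu, Li and Chen [1] let a Markov chain select both the couplings and the controller-node set. Their Theorem 3 deduces almost sure stability from stability of the average system when the switching is sufficiently fast. If each node is pinned for a fraction $k/m$ of the time, the average system has margin $\kappa\epsilon k/m$, which is unbounded in $\epsilon$. Later sufficient conditions cover event-triggered pinning [8], moving actuators for parabolic equations [9], and unstable agents on jointly connected graphs [10].

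However, these results do not say how much switching is necessary. We know of no earlier bound for general networks that connects the static and averaged margins through the switching rate. The closest negative results concern dispersal-induced growth [11], where coupling destroys the decay of isolated patches. [12] found that, for two patches, a coupling exponentially small in the switching period can do this.

In this paper, we obtain such a bound for connected, undirected, unweighted couplings with identity inner coupling. Firstly, at mean switching rate $\nu$, the almost sure margin is at most
$$\frac km\min\big\{\kappa\epsilon,\ 2\kappa d+(k+1)\nu\log(\epsilon+3)\big\}.\tag{1}$$
This holds for every such network and every switching rule, so it limits any improvement of [1, Theorem 3]. The mean square margin obeys a similar bound without the factor $k+1$.

Secondly, the quadratic dependence on $k$ is real. If $d\ge3$ and $k(k+1)$ divides $m$, switching trees attain the coefficient of $\log\epsilon$ exactly. For $k\ge2$, a fixed path attains it up to an absolute constant.

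As an application, we treat a control region moving over a $D$-dimensional grid. With a bounded switching rate and $\epsilon=m^a$, $a>1/(D+1)$, the least number of controllers for almost sure stability is of order $(m/\log m)^{D/(D+1)}$.

Section 2 fixes the model. Section 3 proves the two bounds. Section 4 gives the constructions and the application to grids. Section 5 evaluates the bounds in two examples, and Section 6 concludes.

## 2. Preliminaries

Inequalities between vectors or matrices are entrywise, and $\mathbf 1$ is the all-one vector. $\|A\|_1$ and $\|A\|_\infty$ are the largest absolute column and row sums. Logarithms are natural. We use the standard comparison principle for Metzler matrices: if $\dot u\le A(t)u$, $\dot U\ge A(t)U$ and $u(0)\le U(0)$, then $u(t)\le U(t)$. In particular, $e^{tA}$ is entrywise monotone in a Metzler matrix $A$.

We study the model of [1] with inner coupling $\Gamma=I_n$, on a node set $V$ of size $m$:
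$$\dot x^v=f(x^v,t)+\kappa\sum_{w\in V}l_{vw}(\sigma_t)x^w+\kappa\epsilon\,c_v(\sigma_t)\,(s(t)-x^v),\qquad v\in V.\tag{2}$$
Here $\dot s=f(s,t)$ and $\kappa,\epsilon>0$. In state $i$, the coupling matrix is $L(i)=[l_{vw}(i)]$ and the controller-node set is $S(i)$. We write $c_v(i)$ for the indicator of $v\in S(i)$, and $C(i)=\mathrm{diag}(c_v(i))$. The following is assumed throughout.

**Assumption 1.** Each $-L(i)$ is the Laplacian of a connected, undirected, unweighted graph on $V$ with degrees at most $d$, and $|S(i)|\le k$, where $1\le k<m$.

The signal $\sigma_t$ is a finite irreducible Markov chain with generator $Q=[q_{ij}]$, started from its invariant distribution $\pi$. Different states may carry the same matrices. With $q_i=-q_{ii}$, the *switching rate* is $\nu=\sum_i\pi_iq_i$. The number $N_t$ of jumps up to time $t$ satisfies $N_t/t\to\nu$ almost surely.

**Definition 1.** A continuous $f$ belongs to $\mathrm{QUAD}(\alpha)$ if, for some positive definite $G$ and some $\beta>0$,
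$$(\xi-\zeta)^\top G[f(\xi,t)-f(\zeta,t)-\alpha(\xi-\zeta)]\le-\beta\|\xi-\zeta\|_2^2\quad\text{for all }\xi,\zeta,t.$$

Let $\Phi(t)$ be the fundamental matrix of
$$\dot u=\kappa[L(\sigma_t)-\epsilon C(\sigma_t)]u.\tag{3}$$
It is nonnegative, with row and column sums at most one. Given the signal, let $X_t$ be the walk that crosses each current edge at rate $\kappa$. The Feynman–Kac formula gives
$$\sum_w\Phi_{wv}(t)=\mathbb E\Big[\exp\Big(-\kappa\epsilon\int_0^t\mathbf 1\{X_\tau\in S(\sigma_\tau)\}\,d\tau\Big)\,\Big|\,\sigma,\ X_0=v\Big].\tag{4}$$

**Definition 2.** The almost sure and mean square margins are
$$\lambda_{as}=-\limsup_{t\to\infty}\frac1t\log\|\Phi(t)\|,\qquad \lambda_{ms}=-\limsup_{t\to\infty}\frac1{2t}\log\mathbb E\|\Phi(t)\|^2 .$$

They do not depend on the norm, and $\lambda_{as}$ is almost surely constant by the subadditive ergodic theorem. The first formula also defines the margin of a deterministic signal.

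**Lemma 1.** *System (2) is almost surely stable at $s(t)$ for all $f\in\mathrm{QUAD}(\alpha)$ if and only if $\alpha\le\lambda_{as}$. The same holds for exponential stability in mean square, with $\lambda_{ms}$.*

*Proof.* Put $u_v=[(x^v-s)^\top G(x^v-s)]^{1/2}$ and $\beta'=\beta/\lambda_{\max}(G)$. Definition 1 and the Cauchy–Schwarz inequality give, almost everywhere,
$$\dot u\le(\alpha-\beta')u+\kappa(L-\epsilon C)u.$$
Hence $u(t)\le e^{(\alpha-\beta')t}\Phi(t)u(0)$, which proves sufficiency.

If $\alpha$ exceeds the margin, choose $a$ strictly between them. Take the scalar node $f(x)=ax$, with $s=0$ and $x(0)=\mathbf 1$. Then $\|x(t)\|_\infty=e^{at}\|\Phi(t)\|_\infty$ is unbounded, almost surely or in mean square respectively. $\square$

## 3. Pinning networks at a limited switching rate

We start with an elementary inequality. For $u>0$ and $S\subset V$,
$$\sum_{v\notin S}\sum_{w\sim v}\Big(\frac{u_w}{u_v}-1\Big)\ge-d|S|.\tag{5}$$
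Indeed, an edge with both ends outside $S$ contributes $u_w/u_v+u_v/u_w-2\ge0$. Each of the at most $d|S|$ edges leaving $S$ contributes at least $-1$.

The *depth* of a pinned node is its distance, in the current graph, to the nearest unpinned node. Let $R$ be the maximum over all states of the sum of the depths. A node of depth $\varrho>1$ has a neighbor of depth $\varrho-1$. So the $j$th smallest depth is at most $j$, and
$$R\le k(k+1)/2 .$$

**Theorem 1.** *Under Assumption 1,*
$$\lambda_{as}\le\frac1m\min\big\{\kappa\epsilon k,\ 2\kappa dk+2R\nu\log(\epsilon+3)\big\}.\tag{6}$$
*In particular, $\lambda_{as}$ is at most (1). The same bounds hold for every piecewise constant signal with $\limsup N_t/t\le\nu$, even one chosen by state feedback.*

*Proof.* Let $u(t)=\Phi(t)\mathbf 1>0$ and
$$W(t)=\sum_{v\in V}\log u_v(t)\le m\log\|\Phi(t)\|_\infty .$$
Inequality (5) with $S=\emptyset$ gives $\dot W\ge-\kappa\epsilon k$, which is the first bound.

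For the second bound, consider a sojourn $[t,t+\tau]$ with data $L,C,S$. By (5),
$$\sum_{v\notin S}\log\frac{u_v(t+\tau)}{u_v(t)}\ge-\kappa dk\tau .\tag{7}$$

Now let $v\in S$ have depth $\varrho$, and let $v_0,\dots,v_\varrho=v$ be a shortest path from an unpinned node. Define the tridiagonal matrix $B$, indexed by $0,\dots,\varrho$, by
$$B_{j,j\pm1}=1,\qquad B_{00}=0,\qquad B_{jj}=-\epsilon\quad(j\ge1).$$
The principal submatrix of $L-\epsilon C$ on the path is at least $B-dI$. By comparison,
$$\big(e^{\kappa\tau(L-\epsilon C)}\big)_{vv}\ge e^{-\kappa d\tau}\big(e^{\kappa\tau B}\big)_{\varrho\varrho}.$$

Let $\mu$ be the largest eigenvalue of $B$ and $z>0$ its unit eigenvector. We have $\mu\ge B_{00}=0$, and $\mu\le2$ by the row sums. For $j\ge1$, the eigenvalue equation gives
$$z_{j-1}\le(\mu+\epsilon)z_j\le(\epsilon+2)z_j .$$
Therefore
$$1\le\sum_jz_j\le z_\varrho\sum_{j=0}^{\varrho}(\epsilon+2)^j\le z_\varrho(\epsilon+3)^\varrho .$$
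Since $B$ is symmetric, $(e^{\kappa\tau B})_{\varrho\varrho}\ge e^{\kappa\tau\mu}z_\varrho^2\ge(\epsilon+3)^{-2\varrho}$. Thus, for a sojourn of any length,
$$u_v(t+\tau)\ge e^{-\kappa d\tau}(\epsilon+3)^{-2\varrho}\,u_v(t).\tag{8}$$

Take logarithms in (8), sum over $v\in S$, and add (7). During the sojourn, $W$ falls by at most $2\kappa dk\tau+2R\log(\epsilon+3)$. Hence
$$W(t)\ge-2\kappa dkt-2R(N_t+1)\log(\epsilon+3),$$
and (6) follows. $\square$

**Remark 1.** Inequality (8) says that part of the error moves to the nearest unpinned node, waits there, and returns. The controllers are most effective when they form a deep cluster, which is why $k$ enters quadratically.

**Remark 2.** The obstruction is not special to linear nodes. If $f$ is smooth and $s(t)$ has top Lyapunov exponent $\chi$, the linearization of (2) has fundamental matrix $\Phi(t)\otimes\Theta(t)$, where $\Theta$ is that of one node. Its top exponent is $\chi-\lambda_{as}$.

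**Remark 3.** Neither connectivity nor symmetry can be dropped. If $L=0$, the margin $\kappa\epsilon k/m$ is reached at every positive switching rate. On a directed ring with one fixed controller, the margin is $\kappa\mu$, where $\mu\in(0,1)$ solves $(1-\mu)^{m-1}(1+\epsilon-\mu)=1$. It tends to $\kappa$ as $\epsilon\to\infty$, for every $m$.

The bound in mean square does not involve the depths.

**Theorem 2.** *Under Assumption 1,*
$$\lambda_{ms}\le\frac k{m-k}\Big[\kappa d+\nu\log\Big(1+\frac{\kappa(d+\epsilon)}\nu\Big)\Big],\tag{9}$$
*where the last term is zero if $\nu=0$.*

*Proof.* We use a logarithmic transform of the principal eigenvector, in the manner of [13]. Kill the chain $(\sigma_t,X_t)$ at rate $\kappa\epsilon c_v(i)$ in state $(i,v)$. The resulting generator is an irreducible Metzler matrix, with Perron eigenvalue $-\mu\le0$ and right eigenvector $\psi>0$. The survival probability is at least $e^{-\mu t}\min\psi/\max\psi$. By (4) and Jensen's inequality, $\lambda_{ms}\le\mu$.

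Writing $\sim$ for adjacency in state $i$, the eigenvalue equation is
$$\sum_{j\ne i}q_{ij}\Big(\frac{\psi(j,v)}{\psi(i,v)}-1\Big)+\kappa\sum_{w\sim v}\Big(\frac{\psi(i,w)}{\psi(i,v)}-1\Big)-\kappa\epsilon c_v(i)=-\mu .\tag{10}$$
Put
$$F(i,v)=\sum_{j\ne i}q_{ij}\log\frac{\psi(j,v)}{\psi(i,v)} .$$
Since $\pi Q=0$, we have $\sum_i\pi_iF(i,v)=0$ for each $v$.

For the unpinned nodes, (10), (5) and $\log x\le x-1$ give
$$\sum_{v\notin S(i)}F(i,v)\le\kappa dk-\mu(m-k).$$
For $v\in S(i)$, equation (10) gives $\sum_{j\ne i}q_{ij}\psi(j,v)/\psi(i,v)\le q_i+\kappa(d+\epsilon)$. By Jensen's inequality,
$$F(i,v)\le\omega(q_i),\qquad \omega(q):=q\log\big(1+\kappa(d+\epsilon)/q\big).$$
The function $\omega$ is nonnegative, increasing and concave. Summing over $v$ and averaging with $\pi$, we obtain $0\le\kappa dk-\mu(m-k)+k\,\omega(\nu)$. $\square$

**Remark 4.** At $\nu=0$, (9) is the static bound that follows from [3, 4].

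## 4. Pinning networks at the speed limit

Two standard tools are needed. The first is an exponential weight estimate of the kind used for heat kernels [14].

**Lemma 2.** *Let $u$ solve (3) during a sojourn starting at time $0$. Let $\phi(t)\in\mathbb R^V$ be continuous and piecewise linear, with*
$$\dot\phi_v+\kappa\sum_{w\sim v}\big(e^{\phi_v-\phi_w}-1\big)\le\kappa\epsilon c_v\qquad(v\in V).\tag{11}$$
*If $u(0)\le Ke^{-\phi(0)}$ with $K>0$, then $u(t)\le Ke^{-\phi(t)}$ throughout the sojourn.*

*Proof.* Condition (11) says that $U=Ke^{-\phi}$ satisfies $\dot U\ge\kappa(L-\epsilon C)U$. $\square$

Call a chain *cyclic* if it visits its $N$ states in a fixed circular order. Let $T$ be the duration of one cycle and $\Psi$ the transition matrix of (3) over that cycle. Then $\nu=N/\mathbb ET$.

**Lemma 3.** *For a cyclic chain and either norm $\|\cdot\|_1$ or $\|\cdot\|_\infty$,*
$$\lambda_{as}\ge-\mathbb E\log\|\Psi\|\,/\,\mathbb ET .$$
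*If $\alpha>0$, $\mathbb Ee^{2\alpha T}<\infty$ and $\mathbb E[e^{2\alpha T}\|\Psi\|^2]<1$, then $\lambda_{ms}\ge\alpha$.*

*Proof.* The pairs $(T_j,\Psi_j)$ of complete cycles are independent and identically distributed, and incomplete cycles contribute factors of norm at most one. The first claim follows from the strong law of large numbers.

The initial incomplete cycle has a length $T_0$ that is stochastically at most $T$. For all $t$,
$$e^{2\alpha t}\|\Phi(t)\|^2\le e^{2\alpha T_0}\sum_{l\ge0}e^{2\alpha T_{l+1}}\prod_{j=1}^le^{2\alpha T_j}\|\Psi_j\|^2 .$$
By independence, the right side has finite expectation. $\square$

We now show that the coefficient $k(k+1)$ is optimal.

**Theorem 3.** *Let $m=rk(k+1)$ with $r$ a positive integer, let $\epsilon\ge e$, and let $0<\nu\le\kappa\epsilon/(m\log^2\epsilon)$. There is a cyclic chain with switching rate $\nu$ and $k$ controllers, whose graphs are trees with degrees at most $3$, such that*
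$$\lambda_{as}\ge\frac{k(k+1)}m\,\nu\,\big[\log\epsilon-2\log(m\log\epsilon)-9\big].$$

*Proof.* Put
$$b=\log\epsilon-2\log(m\log\epsilon),\qquad q=\frac{\kappa\epsilon}{m\log^2\epsilon}=\kappa me^b .$$
Margins are nonnegative, so we may assume $b>9$.

*The tree.* Introduce $m$ positions $(i,j)$, with $1\le i\le k$ and $0\le j<2ir$. Give them the heights $g(i,j)=j/r-i\in[-k,k]$. The pinned positions are $(1,0),\dots,(k,0)$.

The heights of the unpinned positions are exactly the multiples of $1/r$ in $(-k,k)$, with repetitions. Join these positions into a path in order of height. Then attach the path $(1,0),(2,0),\dots,(k,0)$ by an edge from $(1,0)$ to the position $(1,r)$, which has height $0$. The result is a tree with degrees at most $3$.

Define $g'$ by $g'(i,0)=i$, and $g'=g$ at the unpinned positions. Both $g$ and $g'$ change by at most $1$ along each edge.

*The switching.* Place one node in each position. A *rotation* moves the node in $(i,j)$ to $(i,\,j-1\bmod 2ir)$, for all $i,j$ at once. This relabels the tree and the controller-node set. Checking $j\ge1$ and $j=0$ separately gives
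$$g'(i,j)=g(i,\,j-1\bmod 2ir)+1/r.\tag{12}$$

Let $M=\lceil mb\rceil$. The chain runs through $M$ successive rotations of the initial placement and leaves each at rate $q$. It then enters a resting state, with any placement, whose mean duration is $(M+1)/\nu-M/q>0$. The switching rate is therefore $\nu$.

*One sojourn.* Suppose $u\le Ke^{-bg}$ at the start of one of the first $M$ sojourns, with nodes indexed by their positions. Put $\tau_0=2kb/(\kappa\epsilon)$ and
$$\phi(t)=b\big[g+\min\{t/\tau_0,1\}(g'-g)\big]-3\kappa e^bt\,\mathbf 1 .$$
Neighboring values of $\phi$ differ by at most $b$, so the last term compensates for the sum in (11). Also, $g'-g$ vanishes at unpinned positions, and $0\le b(g'-g)/\tau_0\le\kappa\epsilon$ at pinned ones. Thus (11) holds.

Let $\tau$ be the length of the sojourn. By Lemma 2 and (12), after a rotation we have $u\le K'e^{-bg}$, where
$$\log(K'/K)=-b/r+3\kappa e^b\tau+2kb\,\mathbf 1\{\tau<\tau_0\}.$$
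Since $\mathbb P(\tau<\tau_0)\le q\tau_0$ and $b\le\log\epsilon$, the expectation of this quantity is at most
$$-\frac br+\frac3m+\frac{4k^2}m\le-\frac{b-7}r .$$

*One cycle.* Passing from $\mathbf 1$ to the weight $e^{-bg}$ and back costs a factor at most $e^{2kb}\le e^{M/r}$. The resting state does not increase $\|u\|_\infty$. Hence $\mathbb E\log\|\Psi\|_\infty\le-M(b-8)/r$, and Lemma 3 gives
$$\lambda_{as}\ge\frac\nu r\cdot\frac M{M+1}(b-8)\ge\frac\nu r(b-9).\qquad\square$$

Theorems 1 and 3 together give the following.

**Corollary 1.** *Fix $\kappa,\nu>0$, $d\ge3$, and $m,k$ with $k(k+1)$ dividing $m$. As $\epsilon\to\infty$, the supremum of $\lambda_{as}$ over Markovian systems of rate $\nu$ satisfying Assumption 1 is*
$$(1+o(1))\,\frac{k(k+1)}m\,\nu\log\epsilon .$$

The chain in Theorem 3 switches the couplings, and it switches in bursts when $\nu<q$. For $k\ge2$, both features can be removed at the cost of a constant factor.

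**Theorem 4.** *Let the graph be the fixed path on $\{0,\dots,m-1\}$, and let $2\le k<m$ and $\nu>0$. Put*
$$h=\lfloor k/2\rfloor,\quad b=\log(1+\epsilon/2),\quad N=\lceil(m-1)/h\rceil+1,\quad \tau_0=2bh/(\kappa\epsilon).$$
*Pin the sets $S_j=V\cap[(j-1)h,(j+1)h)$, $0\le j<N$, in cyclic order.*

*(a) The cyclic chain with all $q_i=\nu$ has $\lambda_{as}\ge\dfrac{\nu bh}N\,e^{-N\nu\tau_0}$.*

*(b) If $\epsilon\ge1$, the periodic signal that holds each set for time $\max\{1/\nu,\tau_0\}$ has margin at least*
$$\frac k{72m}\min\{\kappa\epsilon,\ k\nu\log(\epsilon+3)\}.$$

*Proof.* Suppose that every sojourn of a cycle lasts at least $\tau_0$. While $S_j$ is pinned, let $z(t)$ move from $jh$ to $(j+1)h$ at speed $h/\tau_0$ and then stop. Set
$$\phi_v(t)=b\min\{h,\max\{z(t)-v,0\}\}.$$
We check (11) in three cases.

- If $v\ge(j+1)h$, then $\phi_v=0$, which is the least possible value.
- If $v<(j-1)h$, then $\phi$ equals $bh$ at $v$ and at its neighbors.
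- If $v\in S_j$, then $\dot\phi_v\le\kappa\epsilon/2$. Only the right neighbor can contribute positively, by at most $\kappa(e^b-1)=\kappa\epsilon/2$.

The cycle starts with $\phi=0$ and ends with $\phi=bh\mathbf 1$. So $\|\Psi\|_\infty\le e^{-bh}$ by Lemma 2.

In (a), all sojourns are long enough with probability $e^{-N\nu\tau_0}$, and Lemma 3 applies. In (b), the margin is at least $(bh/N)\min\{\nu,1/\tau_0\}$. It remains to use $N\le2m/h$, $h\ge k/3$ and $b\ge\frac14\log(\epsilon+3)$. $\square$

**Remark 5.** Among all signals of rate at most $\nu$, part (b) attains (1) up to an absolute constant whenever $\epsilon\ge1$, $k\ge2$ and $\kappa d\le k\nu\log(\epsilon+3)$.

As an application, we consider a form of spatial pinning in which the agents are fixed and the control region moves. The graph is the nearest-neighbor grid $\{0,\dots,\ell-1\}^D$, with $m=\ell^D$. Let $\nu_{as}$ be the infimum of the switching rates of all chains with at most $k$ controllers and $\lambda_{as}\ge\alpha$. Define $\nu_{ms}$ in the same way.

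**Theorem 5.** *Fix $D\ge1$, $\alpha,\kappa>0$ and $0<\delta<1/2$. Suppose that $m$ is sufficiently large and*
$$m^\delta\le k\le m^{1-\delta},\qquad m^{1+\delta}/k\le\epsilon\le m^{1/\delta}.$$
*Then, up to constant factors depending only on $D$ and $\delta$,*
$$\nu_{as}\asymp\frac{\alpha m}{k^{1+1/D}\log m},\qquad \nu_{ms}\asymp\frac{\alpha m}{k\log m}.$$
*Both orders are attained by cyclic chains in which all $q_i$ are equal.*

*Proof.* *Lower bounds.* Every node lies in a subcube with $\lfloor k^{1/D}\rfloor+1$ nodes per side, and such a subcube contains an unpinned node. So $R\le Dk^{1+1/D}$. Since $d=2D$, $k/m\to0$ and $\log(\epsilon+3)\le(2/\delta)\log m$, the lower bound on $\nu_{as}$ follows from (6).

The right side of (9) increases with $\nu$. At $\nu=\delta\alpha m/(8k\log m)\ge1$ it is at most $\alpha/2+o(1)$. This gives the lower bound on $\nu_{ms}$.

*The chain.* Put
$$h=\lfloor k^{1/D}/4\rfloor,\quad J=\lceil\ell/h\rceil,\quad p=\lceil4/\delta\rceil,\quad N=pJ^D,\quad \eta=\frac\delta{16D}.$$
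Then $h\to\infty$, $J\ge m^{\delta/D}$ and $N\asymp m/k$. For $\mathbf j\in\{0,\dots,J-1\}^D$, let
$$S_{\mathbf j}=V\cap\prod_{i=1}^D[(j_i-2)h,(j_i+2)h).$$
Each of these cubes has at most $k$ nodes. The chain visits them cyclically in lexicographic order, with $p$ consecutive states for each cube. *Stage* $j$ is the part of the cycle in which $j_1=j$.

Take $H=h$ for the almost sure claim and $H=1$ for the mean square claim. Set
$$\bar T=\frac{\eta H\log m}\alpha,\qquad q_i=\nu=N/\bar T .$$
Then $\mathbb ET=\bar T$, and $\nu$ has the asserted order.

*A slow walk is caught.* Suppose that $X$ makes fewer than $h$ jumps in each stage. Let $z_j$ be its first coordinate at the start of stage $j$. Take the least $j$ with $z_j<(j+1)h$, which exists because $Jh\ge\ell$. Then $z_j\ge(j-1)h$. This is clear for $j=0$, and otherwise it follows from $z_{j-1}\ge jh$.

Put $j_1=j$. For $i\ge2$, let $j_i$ be the integer part of $1/h$ times the $i$th coordinate of $X$ at the start of that stage. The walk stays in $S_{\mathbf j}$ throughout the stage, and hence for the whole time that this cube is pinned.

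*Contraction.* Let $\mathcal E$ be the event that each cube is held for at least $m^{-\delta/2}/\nu$ and no sojourn exceeds $3\log m/\nu$. Then
$$\mathbb P(\mathcal E^c)\le J^Dm^{-p\delta/2}+Nm^{-3}\le1/m .$$
On $\mathcal E$, each stage lasts at most $t_+=3\bar T\log m/J$. The number of jumps of $X$ in a stage is dominated by a Poisson variable with mean $2D\kappa t_+$. For large $m$, it reaches $h$ with probability at most
$$(2eD\kappa t_+/h)^h\le m^{-\delta h/(2D)}=m^{-8\eta h}.$$
By (4) and the previous step, on $\mathcal E$ we have
$$\|\Psi\|_1\le Jm^{-8\eta h}+\exp\big(-\kappa\epsilon m^{-\delta/2}\bar T/N\big)\le e^{-4\alpha\bar T}=m^{-4\eta H}.$$
The second inequality holds for large $m$, because $J\le m$, $h\to\infty$ and $\epsilon m^{-\delta/2}/N\to\infty$.

*Conclusion.* For $H=h$, Lemma 3 gives $\lambda_{as}\ge4\alpha\,\mathbb P(\mathcal E)\ge\alpha$.

For $H=1$ and large $m$, we have $\nu\ge8\alpha$. Hence
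$$\mathbb Ee^{4\alpha T}=(1-4\alpha/\nu)^{-N}\le e^{8\alpha\bar T}=m^{8\eta},\qquad \mathbb E\|\Psi\|_1^4\le m^{-16\eta}+m^{-1}\le2m^{-16\eta}.$$
The Cauchy–Schwarz inequality gives $\mathbb E[e^{2\alpha T}\|\Psi\|_1^2]\le\sqrt2\,m^{-4\eta}<1$. By Lemma 3, $\lambda_{ms}\ge\alpha$. $\square$

**Corollary 2.** *Fix $D\ge1$, $\alpha,\kappa,\nu_0>0$ and $a>1/(D+1)$. On the grid with $\epsilon=m^a$ and switching rate at most $\nu_0$, the least $k$ that permits $\lambda_{as}\ge\alpha$ is*
$$\Theta\big((m/\log m)^{D/(D+1)}\big)\qquad(m\to\infty).$$
*Achieving $\lambda_{ms}\ge\alpha$ requires $k=\Omega(m/\log m)$, and a fixed controller-node set requires $k=\Omega(m)$.*

*Proof.* The lower bounds follow from (6) with $R\le Dk^{1+1/D}$, from (9), and from (9) with $\nu=0$. For the upper bound, take $k=\lceil A(m/\log m)^{D/(D+1)}\rceil$. Theorem 5 applies with a small $\delta$ that does not depend on $A$. It gives $\nu_{as}<\nu_0$ when $A$ is large. $\square$

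**Remark 6.** Through (4), the gap between the two stability notions resembles the gap between quenched and annealed survival among moving traps, studied for Poisson traps in [15]. Here the motion of the traps is optimized.

## 5. Numerical examples

The numbers below are evaluations of the proved bounds, not simulations. In both examples $\kappa=\nu=1$.

### 5.1 A single moving controller

Take any connected graph with $m=100$ and degrees at most $4$, and let one controller visit the nodes cyclically with all $q_i=1$. Let $f(x)=x$, which satisfies Definition 1 with $\alpha=2$ and $G=\beta=1$. The average system meets the matrix condition of [1, Theorem 3], with $P=I$, as soon as $\epsilon\ge200$. However, Theorem 1 gives
$$\lambda_{as}\le\frac{8+2\log(\epsilon+3)}{100}.$$
So the network diverges from $x(0)=\mathbf 1$ for every $\epsilon<e^{46}-3\approx9.5\times10^{19}$.

In the arXiv version of [1], the speed condition is $\min_iq_i>1/(r\Delta)$ for a suitably small $\Delta$ and some integer $r$. This example shows that $r$ cannot be left unrestricted.

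### 5.2 A long path

Take the path with $m=10^6$, $\epsilon=10^{10}$ and $\alpha=1$.

| Requirement | Number of controllers | Source |
|---|---|---|
| Stable average system | $1$ suffices | $\kappa\epsilon k/m\ge\alpha$ |
| Almost sure stability | at least $208$ | Theorem 1 |
| Almost sure stability | $426$ suffice | Theorem 4(a) |
| Mean square stability | more than $38{,}000$ | Theorem 2 |
| Stability with a fixed set | at least $333{,}334$ | (9) with $\nu=0$ |

For $k=426$ we have $h=213$, $N=4696$ and $N\nu\tau_0<0.005$, so $\lambda_{as}>1.007$.

## 6. Conclusion

For connected, undirected, unweighted networks with identity inner coupling, we have bounded what a switching controller-node set can achieve at a given rate. The switching contributes at most $k(k+1)\nu\log(\epsilon+3)/m$ to the almost sure margin. The coefficient is optimal at high gain when $d\ge3$ and $k(k+1)$ divides $m$. On grids, in the ranges of Theorem 5, the least switching rate is determined up to constants for both stability notions used in [1]. Directed couplings, and proximity graphs that become disconnected, are not covered.
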